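\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secex}[secthm]{Example}
\newtheorem{secprob}[secthm]{Problem}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secasm}[secthm]{Assumption}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\TV}{\operatorname{TV}}
\def\red{\hfill $\lhd$}

\begin{document}

\title{Exact Limits of Stochastic Quantizers for Initial-State Privacy in Unstable Linear Systems}
\author{Claude}
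\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when quantization alone can keep the initial state of a noise-free linear plant differentially private for all time while its state converges to a reference trajectory. Every message is public, and each actuator privately draws one of finitely many announced levels, without memory. For detectable plants with solvable regulator equations, we give a necessary and sufficient condition. Whenever some modes that do not decay can be controlled only through a given set of inputs, the entropy of the draws in that set must exceed the unstable entropy of those modes. For a stabilizable single-input plant with a two-level stochastic quantizer, the product of the unstable eigenvalue moduli must be below $2$. If the quantizer grid is uniformly dithered, the exact threshold is $\sqrt{\mathrm e}$. When the condition fails, no sensor and controller that achieve tracking give $(\varepsilon,\delta)$ differential privacy with $\delta<1$. When it holds, an observer-based controller with zoom-in quantizers gives $(0,\delta)$ differential privacy for any prescribed $\delta>0$. This design uses a sensor step that is a large fixed multiple of the actuator steps, and a generic, arbitrarily small public perturbation of the latter. A rescaled condition determines which exponential convergence rates are compatible with privacy.
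\end{abstract}

\section{Introduction}
A plant that is controlled by a remote service reveals information through everything it sends and receives. These signals are quantized in any digital implementation, so it is natural to hope that quantization can also protect them. For unstable plants, this hope meets a basic obstacle. An input that stabilizes the plant must cancel the unstable part of the initial state exactly, and hence it determines that part. Privacy can survive only if the applied input differs secretly from the transmitted one. A quantizer at the actuator creates such a difference, but it contributes at most one secret bit per step, while the dynamics magnify the initial state exponentially. In this paper, we find exactly when these bits suffice.

\subsubsection*{Literature review}
Differential privacy \cite{dwork} has been applied to filtering \cite{leny}, tracking \cite{kawano20}, consensus \cite{nozari}, and initial states of linear systems \cite{wangshi}, mainly through Gaussian or Laplace noise. Quantization was studied as a privacy mechanism in \cite{kawano21,wangbasar}. The closest work, and our starting point, is that of Liu, Kawano, and Cao \cite{lkc}. They show that a stochastic quantizer at the sensor gives $(0,\delta)$ differential privacy over an infinite horizon for Schur stable plants, and that a zoom-in quantizer removes the tracking error. For unstable plants, they add Gaussian noise at the actuator and assume controllability and the vanishing of the first Markov parameters $CA^kB$ \cite[Theorem 5.1]{lkc}. Later work treats a single quantized release in a platoon \cite{zhang}, joint design of a quantizer and a controller \cite{weng}, and privacy from Gaussian channel noise \cite{ma}. The secret entropy used by a dithered static mechanism is studied in \cite{kalinin}. To our knowledge, it has not been determined whether quantizers alone can protect an unstable plant for all time.

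Our condition resembles the data-rate theorems \cite{tatikonda,nair,kostina}, particularly the version for several sensors \cite{matveev}, and our impossibility proof adapts their volume counting. Convergence as an obstruction to privacy appears in \cite{nozari}. Sufficiency is related to the absolute continuity of Bernoulli convolutions \cite{erdos,solomyak}. Peres, Simon, and Solomyak \cite{pss} proved that, on the line, random multiplicative errors give absolute continuity above an entropy threshold. We borrow their idea of averaging over such errors, and the Fourier method that they attribute to Kahane and Salem. The higher-dimensional results of \cite{jps} perturb each digit string independently, which a public step sequence cannot do. In addition, our eavesdropper keeps observing the state, and thereby keeps learning about the digits.

\subsubsection*{Contribution}
We keep the architecture of \cite{lkc} and put a memoryless stochastic quantizer where that paper injects Gaussian noise. The plant is noise-free, and the draws of the actuators are never transmitted. The main results are as follows.
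\begin{enumerate}
\item We introduce an entropy condition with one inequality for each set of inputs. If it fails, then under every scheme that achieves tracking, the eavesdropper confines the initial state to a set of measure zero (Theorem~\ref{thm:conv}). In particular, randomization at the sensor alone never protects a plant that is not Schur stable.
\item If the condition holds, we obtain infinite-horizon $(0,\delta)$ differential privacy for every causal controller, using a coarse sensor and generically perturbed actuator steps (Theorem~\ref{thm:dp}). No restriction is placed on Markov parameters or Jordan blocks. With an observer-based controller and a bounded set of initial states, finite alphabets suffice on both links (Theorem~\ref{thm:track}).
\item For detectable plants with solvable regulator equations, the condition is therefore necessary and sufficient (Theorem~\ref{thm:main}). It gives the exact numbers of actuator levels and the exact convergence rates that are compatible with privacy. With several inputs, it is not determined by the eigenvalues of the plant.
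\end{enumerate}

\subsubsection*{Organization}
Section~\ref{sec:pre} formulates the problem and discusses a scalar example. Section~\ref{sec:limit} states the entropy condition and the impossibility result. Section~\ref{sec:design} presents the design, and Section~\ref{sec:iff} gives the resulting characterization. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes. The proofs of the theorems are in the Appendix.

\subsubsection*{Notation}
We write $[m]:=\{1,\dots,m\}$, $t_+:=\max\{t,0\}$, and $|\cdot|_i$ for the vector $i$-norm and its induced norm. For a finite set, $|\cdot|$ is its cardinality. Eigenvalues are counted with multiplicity, and entropies are in nats. The total variation distance is $\TV(P,P'):=\sup_{S}|P(S)-P'(S)|$. All maps are Borel measurable.

\section{Preliminaries}\label{sec:pre}
A local system, consisting of a plant, a sensor, and actuators, communicates with a fusion center. The eavesdropper knows all models and rules, knows the reference, and reads both directions of the communication.

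\subsection{Problem Formulation}
The plant and the exo-system are
\begin{align}
x(k+1)&=Ax(k)+B\tilde u(k),\quad x(0)=x_0,\label{eq:sys}\\
y(k)&=Cx(k),\qquad y_p(k)=H_px(k),\nonumber\\
x_r(k+1)&=A_rx_r(k),\quad y_r(k)=H_rx_r(k),\nonumber
\end{align}
where $x\in\bR^n$, $y\in\bR^p$, and $\tilde u\in\bR^m$ is the applied input. The columns of $B$ are $b_1,\dots,b_m$. The following assumption is in force throughout.

\begin{secasm}\label{asm:reg}
The regulator equations $XA_r=AX+BU$ and $H_pX=H_r$ have a solution $(X,U)$, which we fix.\red
\end{secasm}

Let $e:=x-Xx_r$, so that $y_p-y_r=H_pe$. The stochastic quantizer of \cite{lkc} with step $d$ can be written as
\begin{align}\label{eq:Q}
\cQ_d(y):=d\lfloor y/d+\psi\rfloor,
\end{align}
where $\psi$ is uniform on $[0,1]$ and is drawn afresh for each component and each time. It selects one of two neighboring grid points, with probabilities determined by its argument. We allow a more general actuator.

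\begin{secdefn}\label{def:scheme}
Fix integers $M_1,\dots,M_m\ge1$. A \emph{scheme} with these numbers of levels performs three steps at each time $k$.
\begin{enumerate}
\item The sensor sends a message $v(k)$, which is any causal randomized function of the states and the communication.
\item The center announces, for each $i\in[m]$, a base level $\bar u_i(k)\in\bR$, a step $d_i(k)>0$, and a probability vector $\pi_{k,i}$ on $\{0,\dots,M_i-1\}$. These are any causal randomized functions of the communication.
\item Given everything generated so far, the actuators draw independent digits $\xi_{k,i}\sim\pi_{k,i}$ and apply
\begin{align}\label{eq:act}
\tilde u_i(k)=\bar u_i(k)+d_i(k)\xi_{k,i}.
\end{align}
\end{enumerate}
The \emph{transcript} is the infinite sequence of all messages and announcements. Its law is denoted by $P_{x_0}$.\red
\end{secdefn}

The choice $M_i=1$ means that actuator $i$ applies its command exactly. The choice $M_i=2$ includes \eqref{eq:Q}, with $\pi_{k,i}$ given by the position of the command in its cell. We therefore call $\pi_{k,i}$ the \emph{phase}.

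A scheme \emph{has phase laws} $\nu_1,\dots,\nu_m$ if $(\pi_{k,1},\dots,\pi_{k,m})$ has law $\nu_1\otimes\dots\otimes\nu_m$ and is independent of everything generated before time $k$. The associated entropies are
\begin{align}\label{eq:R}
R_i:=-\int\sum_l\pi(l)\ln\pi(l)\,\nu_i(\mathrm d\pi).
\end{align}
There are two natural ways to implement a nominal command $u_i(k)$.
\begin{itemize}
\item \emph{Centered quantizer.} Take $\bar u_i=d_i\lfloor u_i/d_i\rfloor$ and $\pi_{k,i}$ uniform. Then $R_i=\ln M_i$. For $M_i=2$, the center sends the midpoint of the cell containing $u_i$, and the actuator applies \eqref{eq:Q} to it.
\item \emph{Dithered quantizer.} Take $M_i=2$, $\pi_{k,i}=(1-z,z)$, and $\bar u_i=u_i-zd_i$, with $z$ uniform on $[0,1]$. This is \eqref{eq:Q} applied to the unmodified command, on a grid with a public uniform offset. Here $R_i=-2\int_0^1z\ln z\,\mathrm dz=1/2$.
\end{itemize}

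\begin{secdefn}
A scheme \emph{tracks at rate} $\rho>0$ if $\rho^{-k}e(k)\to0$ almost surely for every $x_0\in\bR^n$. It is \emph{$(\varepsilon,\delta)$ differentially private for $\operatorname{Adj}_1^\zeta$} if
\begin{align*}
P_{x_0}(S)\le \mathrm e^{\varepsilon}P_{x_0'}(S)+\delta
\end{align*}
for all Borel sets $S$ and all $x_0,x_0'$ with $|x_0-x_0'|_1\le\zeta$.\red
\end{secdefn}

Tracking at rate $1$ is exact tracking together with convergence of the state to its steady-state trajectory. Privacy refers to the whole closed-loop transcript, so it implies privacy at every finite time. For $\varepsilon=0$, it means that $\TV(P_{x_0},P_{x_0'})\le\delta$.

\begin{secprob}\label{prob}
Given the plant, a rate $\rho\in(0,1]$, and the numbers of levels or the phase laws, decide whether some scheme tracks at rate $\rho$ and is differentially private. If so, construct one.\red
\end{secprob}

\subsection{A Motivating Example}
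The following example shows that stochastic quantization at the actuator can fail in several ways.

\begin{secex}\label{ex:mot}
Let $x(k+1)=ax(k)+\tilde u(k)$ and $y=x$, with $a>1$ and zero reference. If $x(k)$ stays bounded and the steps are bounded, then \eqref{eq:act} gives
\begin{align*}
-\sum_{k\ge0}a^{-k-1}\bar u(k)=x_0+\sum_{k\ge0}a^{-k-1}d(k)\xi_k .
\end{align*}
The left side is public, so only the last series can hide $x_0$.

\emph{Too few bits.} Take fair binary digits and $d(k)=dq^k$ with $q\le1$. If $a/q>2$, the series lies in a Cantor set of measure zero, and $x_0$ lies in a public reflected copy of that set.

\emph{Resonant steps.} If $a/q=(1+\sqrt5)/2<2$, the law of the series is still singular, by a theorem of Erd\H os \cite{erdos}. Again $x_0$ is confined to a public null set.

\emph{A fine sensor.} Let $v(k)=\cQ_{d_v(k)}(x(k))$. If $d_v(k+1)+ad_v(k)\le d(k)/2$ for all $k$, then $v(k+1)-av(k)-\bar u(k)$ reveals each digit $\xi_k$, and hence $x_0$ is revealed.

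\emph{Uncontrolled phases.} Put \eqref{eq:Q} at both ends of a linear controller that starts at rest, with bounded steps. Then all messages are zero if $x_0=0$, which is impossible if $x_0\ne0$.\red
\end{secex}

We show that the first failure reflects a fundamental limit. The other three are removed by perturbing the steps, coarsening the sensor, and centering or dithering the phases.

\section{A Fundamental Limit}\label{sec:limit}
For $T\subseteq[m]$, let $\cV_T:=\operatorname{span}\{A^jb_i: j\ge0,\ i\notin T\}$, and let $A_T$ be the map induced by $A$ on $\bR^n/\cV_T$. Its eigenvalues are the modes that cannot be controlled without the inputs in $T$. Define
\begin{align*}
h_T(\rho):=\sum_{\lambda\in\operatorname{spec}A_T}\Big(\ln\frac{|\lambda|}{\rho}\Big)_+,\qquad R(T):=\sum_{i\in T}R_i .
\end{align*}

\begin{secdefn}
The numbers $R_1,\dots,R_m\ge0$ satisfy the \emph{entropy condition} $\cC(\rho)$ if
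\begin{align}\label{eq:cond}
h_T(\rho)<R(T)
\end{align}
for every $T\subseteq[m]$ such that $A_T$ has an eigenvalue of modulus at least $\rho$.\red
\end{secdefn}

For $T=\emptyset$, the requirement is that $(A/\rho,B)$ be stabilizable. Our first result shows that the whole condition is necessary.

\begin{secthm}\label{thm:conv}
Consider a scheme that tracks at rate $\rho>0$. Set $R_i=\ln M_i$, or, if the scheme has phase laws, define $R_i$ by \eqref{eq:R}. Suppose that $\cC(\rho)$ fails. Then there is a Lebesgue null set $\cN\subset\bR^n$, determined by the transcript, such that $P_{x_0}(x_0\in\cN)=1$ for every $x_0$. Moreover, for every $x_0$,
\begin{align*}
\TV(P_{x_0},P_{x_0'})=1\quad\text{for almost every }x_0'.
\end{align*}
Hence the scheme is not $(\varepsilon,\delta)$ differentially private for $\operatorname{Adj}_1^\zeta$ for any $\varepsilon\ge0$, $\delta<1$, and $\zeta>0$.
\end{secthm}
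\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

The sensor in this theorem may have memory, see the whole state, and add noise of any kind. Two consequences follow.

\begin{seccor}\label{cor:conv}
In each of the following cases, a scheme is not $(\varepsilon,\delta)$ differentially private for any $\varepsilon\ge0$, $\delta<1$, and $\zeta>0$.
\begin{enumerate}
\item All $M_i$ equal $1$, the scheme tracks at rate $1$, and $A$ is not Schur stable.
\item $\sup_k\bE|e(k)|_2^2<\infty$ for every $x_0$, and $h_T(1)>R(T)$ for some $T$, with $R_i$ as in Theorem~\ref{thm:conv}.
\end{enumerate}
\end{seccor}
\begin{IEEEproof}
In case 1), $\cC(1)$ fails for $T=[m]$. In case 2), the scheme tracks at every rate $\rho>1$ by the Borel--Cantelli lemma, and $\cC(\rho)$ fails for $\rho$ close to $1$.
\end{IEEEproof}

Thus some randomization at the actuator is indispensable for unstable plants. We show next that it need not be Gaussian, or even continuous.

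\section{Design of Stochastic Quantizers for Unstable Systems}\label{sec:design}
Fix phase laws $\nu_i$ and parameters $q,\eta\in(0,1]$, $\kappa\ge1$, and $d>0$. We use the steps
\begin{align}\label{eq:steps}
d_i(k)=\theta_{k,i}\,d\,q^k,\qquad d_v(k)=\kappa\,d\,q^k,
\end{align}
and the sensor $v(k)=\cQ_{d_v(k)}(y(k))$. The sequence $\theta=(\theta_{k,i})$ is fixed in advance and public. Probabilistic statements about $\theta$ refer to independent entries with the symmetric triangular density on $[1,1+\eta]$. If $(1+\eta)q<1$, all steps decrease, as in the zoom-in quantizers of \cite{brockett,lkc}.

The phases are drawn from the $\nu_i$ with fresh randomness. The base level $\bar u(k)$ is given by a \emph{rule}, meaning any function of the messages and phases up to time $k$. The rule may also depend on the fixed parameters. This includes the prescribed input sequences considered in \cite{lkc}.

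\subsection{Privacy Analysis}
The following theorem is the central result of the paper.

\begin{secthm}\label{thm:dp}
Suppose that no eigenvalue of $A$ has modulus $q$, and that the entropies \eqref{eq:R} satisfy $\cC(q)$. Then there are $\gamma\in(0,1)$ and $\kappa_0\ge1$, depending only on $(A,B,C)$, $q$, and the phase laws, with the following property. For every $\kappa\ge\kappa_0$ and $\eta\in(0,1]$, there is a function $K(\theta)$ with $\bE K(\theta)<\infty$ such that, whenever $K(\theta)<\infty$,
\begin{align}\label{eq:dp}
\TV(P_{x_0},P_{x_0'})\le K(\theta)\left(\frac{|x_0-x_0'|_1}{d}\right)^{\gamma}
\end{align}
for all $x_0,x_0'\in\bR^n$, all $d>0$, and all rules. In particular, for almost every $\theta$, the scheme is $(0,\delta)$ differentially private for $\operatorname{Adj}_1^\zeta$ if
\begin{align}\label{eq:d}
d\ge\zeta\,(K(\theta)/\delta)^{1/\gamma}.
\end{align}
\end{secthm}
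\begin{IEEEproof}
See Appendix~\ref{app:dp}.
\end{IEEEproof}

The proof cannot sum the privacy losses of individual measurements, as in the stable case, because that sum diverges. Instead, we simulate all measurements from one vector-valued random series and a sparse random set of exposed digits. We then show that the hidden digits give this series a density with some smoothness. The set condition \eqref{eq:cond} enters through a bound on how much the determinant of a controllability Gramian can fall when terms are deleted.

\begin{secrem}
If the center draws $\theta$ and publishes it as part of the transcript, averaging \eqref{eq:dp} replaces $K(\theta)$ by the constant $\bE K(\theta)$. The proof also allows the eavesdropper to see $y(k)/d_v(k)+\psi(k)$ before rounding. This vector has the law of the output of a deterministic round-up quantizer on a unit grid with a public uniform offset, and it determines that offset. Hence \eqref{eq:dp} also holds for such a sensor, which uses no secret randomness.\red
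\end{secrem}

\subsection{Trade-off between Control and Privacy Performances}
For control, we use the observer-based regulator of \cite{kawano20,lkc}:
\begin{align}
\hat x(k+1)&=A\hat x(k)+Bu(k)+L(C\hat x(k)-v(k)),\label{eq:ctrl}\\
u(k)&=K_x\hat x(k)+(U-K_xX)x_r(k),\nonumber
\end{align}
where $\hat x(0)$ is public. The base level must satisfy
\begin{align}\label{eq:base}
|\bar u_i(k)-u_i(k)|\le d_i(k),
\end{align}
as it does for the centered and dithered quantizers.

\begin{secthm}\label{thm:track}
Suppose that $A+BK_x$ and $A+LC$ have spectral radii below $q$. Under \eqref{eq:steps}, \eqref{eq:ctrl}, and \eqref{eq:base}, there are $c>0$ and $q_0<q$, independent of $d,\kappa,\theta$, and $x_0$, such that almost surely, for all $k$,
\begin{align}\label{eq:track}
|e(k)|_2\le c\,q_0^k\big(|e(0)|_2+|\hat x(0)-x_0|_2\big)+c\,\kappa\,d\,q^k .
\end{align}
If $x_0$ ranges over a bounded set and the centered quantizer is used, then $v(k)$ and $\bar u(k)$ lie in public finite sets whose sizes are bounded uniformly in $k$.
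\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:track}.
\end{IEEEproof}

Suppose that both theorems apply. If $q=1$, the steps are static up to the factor $\theta_{k,i}$. Taking equality in \eqref{eq:d} then gives
\begin{align*}
\limsup_{k\to\infty}|e(k)|_2\le c\,\kappa\,\zeta\,(K(\theta)/\delta)^{1/\gamma},
\end{align*}
a polynomial trade-off for an unstable plant. If $q<1$, the steady-state error is zero for every $\delta$, and stronger privacy only enlarges the transient. We do not claim that $\gamma$ or $\kappa_0$ is optimal.

\section{A Necessary and Sufficient Condition}\label{sec:iff}
The preceding results together solve Problem~\ref{prob}.

\begin{secthm}\label{thm:main}
Let $\rho\in(0,1]$, let Assumption~\ref{asm:reg} hold, and let $(C,A/\rho)$ be detectable. Consider either the class of all schemes with levels $M_1,\dots,M_m$, with $R_i=\ln M_i$, or the class of all schemes with given phase laws, with $R_i$ as in \eqref{eq:R}. The following are equivalent.
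\begin{enumerate}
\item The entropy condition $\cC(\rho)$ holds.
\item For every $\zeta>0$ and $\delta\in(0,1)$, some scheme in the class tracks at rate $\rho$ and is $(0,\delta)$ differentially private for $\operatorname{Adj}_1^\zeta$.
\item For some $\zeta>0$, $\varepsilon\ge0$, and $\delta\in(0,1)$, some scheme in the class tracks at rate $\rho$ and is $(\varepsilon,\delta)$ differentially private for $\operatorname{Adj}_1^\zeta$.
\end{enumerate}
In 2), the scheme can be taken to be that of Section~\ref{sec:design}.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

There is thus no intermediate regime: either every level of $(0,\delta)$ privacy is attainable, or no nontrivial level of $(\varepsilon,\delta)$ privacy is. For one input, the condition involves only
\begin{align*}
\cM_\rho(A):=\prod_{\lambda\in\operatorname{spec}A}\max\{1,|\lambda|/\rho\}.
\end{align*}

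\begin{seccor}\label{cor:single}
In Theorem~\ref{thm:main}, let $m=1$, let $(A/\rho,B)$ be stabilizable, and let $A$ have an eigenvalue of modulus at least $\rho$. Then private tracking at rate $\rho$ is possible
\begin{enumerate}
\item with two levels if and only if $\cM_\rho(A)<2$;
\item with the dithered quantizer if and only if $\cM_\rho(A)<\sqrt{\mathrm e}$;
\item with $M$ levels if and only if $M\ge\lfloor\cM_\rho(A)\rfloor+1$.
\end{enumerate}
\end{seccor}
\begin{IEEEproof}
The only remaining inequality in $\cC(\rho)$ is $\ln\cM_\rho(A)<R_1$.
\end{IEEEproof}

Privacy therefore imposes a speed limit. For a scalar plant with pole $a\ne0$ and a two-level actuator, private tracking at a rate $\rho\le1$ is possible exactly when $\rho>|a|/2$.

\section{Examples}\label{sec:ex}
We first revisit the car in \cite[Section VI]{lkc}. It has two identical decoupled axes, each with
\begin{align*}
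A=\begin{bmatrix}1&0.1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=H_p=\begin{bmatrix}1&0\end{bmatrix},
\end{align*}
and a constant reference. By Corollary~\ref{cor:conv}, no mechanism at the sensor alone combines exact tracking with privacy. Since $h_T(\rho)=|T|\ln(1/\rho)$ for $\rho\le1$, two-level actuators allow exactly the rates $\rho\in(1/2,1]$. Dithered actuators allow exactly $\rho\in(\mathrm e^{-1/2},1]$. The gains in \cite{lkc} give $A+BK_x$ the spectral radius $\sqrt{0.9}$ and $A+LC$ a spectral radius below $0.28$. Hence Theorems~\ref{thm:dp} and~\ref{thm:track} apply with those gains and with the zoom rate $q=0.99$ used there, without any Gaussian noise.

Next, let $A=\operatorname{diag}(3,\,1.2)$ and $C=I_2$, with zero reference and two-level actuators. Note that $\det A=3.6<2^2$. If $B=I_2$, then $h_{\{1\}}(1)=\ln3>\ln2$, and private stabilization is impossible. If instead
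\begin{align*}
B=\begin{bmatrix}1&1\\1&-1\end{bmatrix},
\end{align*}
each input controls both modes, and only $T=\{1,2\}$ matters. Private stabilization is then possible exactly at the rates $\rho\in(\sqrt{0.9},1]$. It remains impossible with dithered quantizers, since $\ln3.6>1$. Thus a change of input coordinates, which does not affect controllability, can decide whether privacy is attainable.

\section{Conclusions}\label{sec:con}
For noise-free detectable linear plants with solvable regulator equations, we have characterized when memoryless finite-level actuators can combine tracking with infinite-horizon differential privacy of the initial state. The criterion compares secret entropy with unstable entropy for every set of inputs. Whenever it holds, a standard regulator and zoom-in stochastic quantizers suffice, provided that the sensor is coarse and the actuator steps are generic. Two questions remain open: to give an explicit admissible step sequence for a general plant, and to find the best exponent in the trade-off \eqref{eq:dp}.

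\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Let $T$ violate $\cC(\rho)$, and put $h:=h_T(\rho)\ge R(T)$. Project $\bR^n/\cV_T$ onto the spectral subspace of the eigenvalues of modulus at least $\rho$. This gives $n'\ge1$, a surjection $J:\bR^n\to\bR^{n'}$, and a matrix $A'$ such that
\begin{align*}
JA=A'J,\quad Jb_i=0\ (i\notin T),\quad |\det A'|=\rho^{n'}\mathrm e^{h}.
\end{align*}
A \emph{word} $w$ of length $k$ is a choice of digits $w_{j,i}$ for $j<k$ and $i\in T$. Its weight $\pi(w):=\prod_{j,i}\pi_{j,i}(w_{j,i})$ is determined by the transcript. Let $\xi^k$ be the word actually drawn.

(Step 1) We claim that, almost surely,
\begin{align}\label{eq:often}
\limsup_{k\to\infty}\mathrm e^{kh}\pi(\xi^k)>0.
\end{align}
The conditional mean of $1/\pi_{k,i}(\xi_{k,i})$ is the size of the support of $\pi_{k,i}$, which is at most $M_i$. Hence, for $R_i=\ln M_i$, the process $\mathrm e^{-kR(T)}/\pi(\xi^k)$ is a nonnegative supermartingale and is almost surely bounded. If the scheme has phase laws, then $\ln\pi(\xi^k)+kR(T)$ is a random walk with integrable increments of mean zero. It visits $[-1,1]$ infinitely often, by the Chung--Fuchs theorem \cite{chung}. In both cases \eqref{eq:often} follows from $h\ge R(T)$.

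(Step 2) For each word $w$ of length $k$, there is a vector $t_w$, determined by $w$ and the transcript, such that $Je(k)=(A')^kJx_0+t_w$ when $\xi^k=w$. The set
\begin{align*}
S_w(\alpha):=\{z\in\bR^{n'}:|(A')^kz+t_w|_\infty\le\alpha\rho^k\}
\end{align*}
has volume $(2\alpha)^{n'}\mathrm e^{-kh}$.

Fix $c>0$ and $k_0\ge1$. Call a word \emph{heavy} if its length $k$ is at least $k_0$ and $\pi(w)\ge c\,\mathrm e^{-kh}$. The heavy words without a heavy proper prefix form a prefix-free family. Their weights are the probabilities of disjoint cylinders under a product measure, so they sum to at most $1$. Therefore the union $S(c,\alpha,k_0)$ of their sets $S_w(\alpha)$ has volume at most $(2\alpha)^{n'}/c$. By Fatou's lemma,
\begin{align*}
\cN_0:=\bigcup_{c}\bigcap_{\alpha}\liminf_{k_0\to\infty}S(c,\alpha,k_0)
\end{align*}
is null, where $c$ and $\alpha$ range over the positive rationals. Hence $\cN:=J^{-1}\cN_0$ is null.

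(Step 3) By \eqref{eq:often}, almost surely there is a rational $c>0$ with $\pi(\xi^k)\ge c\,\mathrm e^{-kh}$ infinitely often. Given $\alpha$, tracking implies that $|Je(k)|_\infty\le\alpha\rho^k$ for all $k\ge k_0$, once $k_0$ is large. The first heavy word $\xi^k$ then shows that $Jx_0\in S(c,\alpha,k_0)$. Thus $P_{x_0}(x_0\in\cN)=1$.

The event $\{x_0'\in\cN\}$ is jointly measurable in $x_0'$ and the transcript. By Fubini's theorem, $P_{x_0}(x_0'\in\cN)=0$ for almost every $x_0'$, whereas $P_{x_0'}(x_0'\in\cN)=1$. Such points $x_0'$ exist arbitrarily close to $x_0$, which proves the remaining claims.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}
We fix notation and prove five lemmas before proving the theorem. The letter $c$ denotes a positive constant that may change between occurrences and never depends on $d$, $\theta$, the initial states, or the rule. The constants $c_0,\dots,c_3$ are also independent of $\kappa$ and $\eta$.

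If $R_i=0$, then $\pi_{k,i}$ is almost surely a point mass, so $\tilde u_i(k)$ is a function of the announcements. We treat it as a public input and delete column $i$ from the analysis. The condition $\cC(q)$ is inherited: apply it to sets $T$ containing all deleted channels. We thus assume that every $R_i$ is positive, and fix $\epsilon\in(0,1/8)$ such that
\begin{align}\label{eq:eps}
h_T(q)\le(1-4\epsilon)R(T)\quad\text{for all }T\subseteq[m].
\end{align}

Let $\bar A:=A/q$ and $\bar b_i:=b_i/q$. Let $\Pi_u$ and $\Pi_s$ be the spectral projections of $\bar A$ for the eigenvalues outside and inside the unit circle. Identify the range $E_u$ of $\Pi_u$ isometrically with $\bR^{n_u}$, and let $\Phi$ be the inverse of $\bar A$ on $E_u$. If $n_u=0$, only the first two steps of Lemma~\ref{lem:red} are needed, so we assume $n_u\ge1$. Fix $\sigma\in(0,1)$ larger than the spectral radii of $\Phi$ and $\bar A\Pi_s$.

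For $a=(j,i)\in\cI:=\bZ_+\times[m]$, we call $j$ the \emph{time} of $a$ and put
\begin{align*}
g_a:=\Phi^{j+1}\Pi_u\bar b_i .
\end{align*}
A \emph{window} consists of all indices whose times lie in a block of $n_u$ consecutive integers. By $\cC(q)$ for $T=\emptyset$, the Cayley--Hamilton theorem, and the invertibility of $\Phi$, the vectors $g_a$ of any window span $E_u$.

The pairs $(\pi_a,\xi_a)$, $a\in\cI$, are independent and can be generated in advance. We write $\pi$ and $\xi$ for the entire arrays.

\subsection{Reduction to Hidden Digits}
The first lemma writes the sensor channel as a mixture of channels with finite random range. This is in the spirit of Kalikow's decomposition \cite{kalikow}.

\begin{seclem}\label{lem:red}
There are $c_0,c_1>0$ such that the following holds for $\kappa>2c_0$. There is an i.i.d.\ sequence $\Lambda=(\Lambda_k)_{k\ge0}$ in $\bZ_+$, independent of $(\pi,\xi)$ and with a law that does not depend on $\theta$, such that
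\begin{align}\label{eq:tail}
\bP(\Lambda_k>\ell)\le c_1\sigma^\ell/\kappa,\qquad\ell\ge0.
\end{align}
Let $\cE:=\{j\ge0:|j-k|<\Lambda_k\text{ for some }k\}$, and call $a$ \emph{hidden} if its time is not in $\cE$. Let $\mu$ be the conditional law of $\sum_{a\text{ hidden}}\theta_a\xi_ag_a$ given $(\pi,\Lambda)$, let $\mu^{w}$ be its translate by $w\in E_u$, and put
\begin{align*}
\Psi(\theta,t):=\bE\sup_{|w|_2\le t}\TV(\mu,\mu^w),
\end{align*}
with $\theta$ fixed. Then, for $t=|x_0-x_0'|_1/d$,
\begin{align}\label{eq:red}
\TV(P_{x_0},P_{x_0'})\le ct+\Psi(\theta,ct).
\end{align}
\end{seclem}
\begin{IEEEproof}
(Step 1: removing the feedback.) Write $x(k)=\bar x(k)+dq^kz(k)$, where $\bar x(k)$ is the response from rest to the public part of the input. Then $z(0)=x_0/d$ and
\begin{align*}
z(k+1)=\bar Az(k)+\sum_i\theta_{k,i}\xi_{k,i}\bar b_i.
\end{align*}
Let $\psi(k)\in[0,1]^p$ be the sensor's uniform variables, and put $\tilde y(k):=Cz(k)/\kappa+\psi(k)$. Since
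\begin{align*}
v(k)=d_v(k)\lfloor C\bar x(k)/d_v(k)+\tilde y(k)\rfloor,
\end{align*}
induction shows that the transcript is a function of $(\pi,\tilde y)$ that does not involve $x_0$. It suffices to compare the laws of $(\pi,\tilde y)$.

Put $Z:=\Pi_ux_0/d+\sum_a\theta_a\xi_ag_a$. Solving the recursion gives
\begin{align}\label{eq:ytilde}
\tilde y(k)=\kappa^{-1}C\bar A^k(Z+\Pi_sx_0/d)+r(k)+\psi(k),
\end{align}
where $r(k):=\kappa^{-1}\sum_a\theta_a\xi_a\Gamma_{k,a}$ and
\begin{align*}
\Gamma_{k,(j,i)}:=\begin{cases}C\bar A^{k-1-j}\Pi_s\bar b_i,&j<k,\\-C\Phi^{j+1-k}\Pi_u\bar b_i,&j\ge k.\end{cases}
\end{align*}

(Step 2: the stable part.) We pass from $x_0$ to $x_0'$ through $\Pi_ux_0+\Pi_sx_0'$. Given $(\pi,\xi)$, the vectors $\tilde y(k)$ are independent and uniform on unit cubes. Shifting such a law by $w$ changes it by at most $|w|_1$ in total variation. As in \cite{lkc}, changing only the stable part therefore costs at most
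\begin{align*}
\sum_{k\ge0}|C\bar A^k\Pi_s(x_0-x_0')|_1/(\kappa d)\le ct.
\end{align*}
From now on, $\Pi_sx_0=\Pi_sx_0'$.

(Step 3: exposing digits.) Let $r_\ell(k)$ be the part of the sum $r(k)$ with $|j-k|<\ell$. Since $\theta_a\le2$, the digits are bounded, and $\Gamma_{k,a}$ decays like $\sigma^{|j-k|}$, we can choose $c_0$ so that
\begin{align*}
|r_{\ell+1}(k)-r_\ell(k)|_\infty\le\alpha_\ell-\alpha_{\ell+1},\qquad\alpha_\ell:=c_0\sigma^\ell/\kappa.
\end{align*}
The cubes $I_\ell(k):=r_\ell(k)+[\alpha_\ell,1-\alpha_\ell]^p$ then increase with $\ell$ and lie in $r(k)+[0,1]^p$. Their volumes $(1-2\alpha_\ell)^p$ tend to $1$ and do not depend on $\xi$ or $\theta$.

Let $\Lambda_k$ be the least $\ell$ with $r(k)+\psi(k)\in I_\ell(k)$. Given $(\pi,\xi)$, these variables are independent with $\bP(\Lambda_k\le\ell)=(1-2\alpha_\ell)^p$. This proves the stated independence, and \eqref{eq:tail} with $c_1=2pc_0$.

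Given $(\pi,\xi,\Lambda)$, the vectors $r(k)+\psi(k)$ are independent and uniform on $I_{\Lambda_k}(k)\setminus I_{\Lambda_k-1}(k)$, where $I_{-1}(k):=\emptyset$. These sets depend on $\xi$ only through the digits $\xi_\cE$ with times in $\cE$. By \eqref{eq:ytilde}, $(\pi,\tilde y)$ is obtained from $(\pi,\Lambda,\xi_\cE,Z)$ by a Markov kernel that is the same for $x_0$ and $x_0'$.

The law of $(\pi,\Lambda,\xi_\cE)$ does not depend on the initial state. Given these variables, the two laws of $Z$ are translates of $\mu$ that differ by the shift $\Pi_u(x_0-x_0')/d$. Their average distance is at most $\Psi(\theta,ct)$, which proves \eqref{eq:red}.
\end{IEEEproof}

\subsection{Two Determinant Estimates}
For a finite $F\subset\cI$, put $R(F):=\sum_{(j,i)\in F}R_i$. A \emph{basis} is a set $\beta\subset\cI$ of size $n_u$ for which $G_\beta:=[g_a]_{a\in\beta}$ is invertible. Put $\Delta_\beta:=|\det G_\beta|$.

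Gramians with deleted terms also arise in intermittent Kalman filtering \cite{park}. We need an estimate that is uniform over all deletion patterns.

\begin{seclem}\label{lem:del}
For every finite $F\subset\cI$,
\begin{align*}
\det\sum_{a\notin F}g_ag_a^\top\ge c\,\mathrm e^{-2(1-4\epsilon)R(F)}.
\end{align*}
\end{seclem}
\begin{IEEEproof}
(Step 1: one input.) Let $\Theta$ be an invertible Schur stable matrix with a cyclic vector $\phi_0$. Put $\phi_j:=\Theta^j\phi_0$ and
\begin{align*}
W_k:=\sum_{j\ge k}\phi_j\phi_j^\top=\Theta^kW_0(\Theta^k)^\top\succ0.
\end{align*}
For every $S\succeq0$,
\begin{align*}
\frac{\det(S+W_k)}{\det(S+W_{k+1})}&=1+\phi_k^\top(S+W_{k+1})^{-1}\phi_k\\
&\le1+\phi_k^\top W_{k+1}^{-1}\phi_k\\
&=\frac{\det W_k}{\det W_{k+1}}=|\det\Theta|^{-2}.
\end{align*}
Delete any $f$ terms from $W_0$ in increasing order of time. Just before the term at time $k$ is deleted, the matrix has the form $S+W_k$. Hence the final determinant is at least $|\det\Theta|^{2f}\det W_0$.

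(Step 2: several inputs.) Let $f_i$ be the number of elements of $F$ in channel $i$. Renumber the channels so that $0=:f_0\le f_1\le\dots\le f_m$. Put $T_i:=\{i,\dots,m\}$, $T_{m+1}:=\emptyset$, and $h_i:=h_{T_i}(q)$. Let $V_i$ be the span of the vectors $g_a$ in channels $1,\dots,i$, with $V_0:=\{0\}$.

Then $V_i=\Pi_u\cV_{T_{i+1}}$ is invariant under $\Phi$, and the determinant of $\bar A$ on $E_u/V_i$ has modulus $\mathrm e^{h_{i+1}}$. Also $V_m=E_u$ and $h_{m+1}=0$. Thus the map induced by $\Phi$ on $V_i/V_{i-1}$ has determinant of modulus $\mathrm e^{-(h_i-h_{i+1})}$. The class of $g_{0,i}$ is a cyclic vector for this map.

By the Cauchy--Binet formula, the determinant in the lemma equals $\sum_{\beta\cap F=\emptyset}\Delta_\beta^2$. Keep only the bases with exactly $\dim(V_i/V_{i-1})$ elements in channel $i$, for each $i$. In orthonormal coordinates adapted to $V_1\subseteq\dots\subseteq V_m$, their matrices are block triangular, and the sum factorizes over $i$. By the Cauchy--Binet formula again, factor $i$ is the Gramian determinant of the projections to $V_i/V_{i-1}$ of channel $i$, with $f_i$ terms deleted. A zero-dimensional quotient contributes the factor $1$.

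Step 1 now gives the lower bound $c\exp(-2\sum_if_i(h_i-h_{i+1}))$. One constant $c$ serves for all of the finitely many numberings. Summation by parts and \eqref{eq:eps} give
\begin{align*}
\sum_if_i(h_i-h_{i+1})&=\sum_i(f_i-f_{i-1})h_i\\
&\le(1-4\epsilon)\sum_i(f_i-f_{i-1})R(T_i)\\
&=(1-4\epsilon)R(F).
\end{align*}
\end{IEEEproof}

For a basis $\beta$, define
\begin{align*}
F_\beta:=\{a\in\cI:|G_\beta^{-1}g_a|_\infty>1\}.
\end{align*}
This set is finite, because $g_a\to0$ as the time of $a$ grows. The next lemma shows that a basis with a small determinant has a large set $F_\beta$.

\begin{seclem}\label{lem:basis}
There is an integer $c_2$ such that, for every basis $\beta$ and $f:=|F_\beta|$, all elements of $\beta\cup F_\beta$ have time less than $c_2(f+1)$. Moreover,
\begin{align}\label{eq:basis}
\Delta_\beta^{-1}\le c\,\mathrm e^{(1-3\epsilon)R(F_\beta)}.
\end{align}
\end{seclem}
\begin{IEEEproof}
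One of the first $f+1$ disjoint windows avoids $F_\beta$. Let it start at time $j_0\le n_uf$. If $\omega^\top$ is a row of $G_\beta^{-1}$, then $|\omega^\top\Phi^{j_0}g_a|\le1$ for every $a$ in the window starting at time $0$. These vectors span $E_u$, so $|(\Phi^{j_0})^\top\omega|_2\le c$. Consequently,
\begin{align}\label{eq:decay}
|G_\beta^{-1}g_{j,i}|_\infty\le c\,\sigma^{j-j_0},\qquad j\ge j_0.
\end{align}
The left side is at least $1$ on $\beta\cup F_\beta$, which proves the first claim.

Outside $F_\beta$, use the bound $|G_\beta^{-1}g_a|_\infty\le1$ before time $j_0$, and \eqref{eq:decay} afterwards. This gives $\sum_{a\notin F_\beta}|G_\beta^{-1}g_a|_2^2\le c(f+1)$. Bounding a determinant by the $n_u$th power of the trace yields
\begin{align*}
\Delta_\beta^{-2}\det\sum_{a\notin F_\beta}g_ag_a^\top\le c(f+1)^{n_u}.
\end{align*}
By Lemma~\ref{lem:del},
\begin{align*}
\Delta_\beta^{-1}\le c(f+1)^{n_u/2}\mathrm e^{(1-4\epsilon)R(F_\beta)}.
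\end{align*}
Since $R(F_\beta)\ge f\min_iR_i$, the polynomial factor is at most $c\,\mathrm e^{\epsilon R(F_\beta)}$.
\end{IEEEproof}

\subsection{Smoothness of the Hidden Series}
Given $(\pi,\Lambda)$, let $\xi'$ be an independent copy of $\xi$. Define
\begin{align*}
D&:=\{a\text{ hidden}:\xi_a\ne\xi_a'\},\qquad\Delta:=\max_{\beta\subset D}\Delta_\beta,\\
Y&:=\bE[\Delta^{-1-\epsilon}\mid\pi,\Lambda,\xi].
\end{align*}
If $D$ contains a basis, the maximum is attained, since only finitely many $\Delta_\beta$ exceed any positive number. Otherwise we put $\Delta:=0$. The joint law of these objects does not depend on $\theta$. The mean of $Y$ may be infinite, but a fractional moment is enough.

\begin{seclem}\label{lem:mom}
There are $s\in(0,1/2]$ and $\kappa_0>\max\{1,2c_0\}$, independent of $\eta$, such that $\bE Y^s<\infty$ for all $\kappa\ge\kappa_0$.
\end{seclem}
\begin{IEEEproof}
(Step 1: few times are exposed.) For an integer $N\ge1$,
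\begin{align*}
|\cE\cap[0,N)|\le\sum_{k\ge0}2\big(\Lambda_k-(k-N)_+\big)_+ .
\end{align*}
Fix $t_0>0$ with $\mathrm e^{2t_0}\sigma<1$. By \eqref{eq:tail}, for $\ell\ge0$,
\begin{align*}
\bE\,\mathrm e^{2t_0(\Lambda_k-\ell)_+}&\le1+\sum_{l\ge0}\mathrm e^{2t_0(l+1)}\bP(\Lambda_k>\ell+l)\\
&\le1+\frac{c_1\mathrm e^{2t_0}}{1-\mathrm e^{2t_0}\sigma}\,\frac{\sigma^\ell}{\kappa}.
\end{align*}
Multiplying over $k$ gives a constant $c_3$ with
\begin{align}\label{eq:exp}
\bE\,\mathrm e^{t_0|\cE\cap[0,N)|}\le\mathrm e^{c_3N/\kappa}.
\end{align}

(Step 2: $D$ contains a basis.) Let $\kappa>2n_uc_3/t_0$. By \eqref{eq:exp}, Markov's inequality, and the Borel--Cantelli lemma, almost surely $|\cE\cap[0,n_uN)|<N/2$ for all large $N$. Thus infinitely many disjoint windows are entirely hidden. Since every $R_i$ is positive, $\xi$ and $\xi'$ differ throughout a given window with a fixed positive probability. These events are independent over disjoint windows and independent of $\Lambda$. Hence $D$ almost surely contains a window, and so a basis.

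(Step 3: summing over bases.) Suppose that $\beta\subset D$ attains $\Delta$. Then $D\cap F_\beta=\emptyset$. Otherwise, by Cramer's rule, exchanging one element of $\beta$ for an element of $D\cap F_\beta$ would increase the determinant. Thus $\xi'_a=\xi_a$ for every hidden $a\in F_\beta$, and
\begin{align}\label{eq:Y}
Y\le\sum_\beta\Delta_\beta^{-1-\epsilon}\prod_{a\in F_\beta,\ a\text{ hidden}}\pi_a(\xi_a).
\end{align}

For $a$ in channel $i$, dominated convergence gives
\begin{align*}
\lim_{s\downarrow0}\frac{1-\bE\,\pi_a(\xi_a)^s}{s}=-\bE\ln\pi_a(\xi_a)=R_i.
\end{align*}
Choose $s\in(0,1/2]$ so small that $s\sum_iR_i\le t_0$ and $\bE\,\pi_a(\xi_a)^s\le\mathrm e^{-s(1-\epsilon)R_i}$ in every channel. Let $f=|F_\beta|$. Condition on $\Lambda$, and then use the first claim of Lemma~\ref{lem:basis} and \eqref{eq:exp}:
\begin{align*}
&\bE\prod_{a\in F_\beta,\ a\text{ hidden}}\pi_a(\xi_a)^s\\
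&\qquad\le\mathrm e^{-s(1-\epsilon)R(F_\beta)}\,\bE\,\mathrm e^{t_0|\cE\cap[0,c_2(f+1))|}\\
&\qquad\le\mathrm e^{-s(1-\epsilon)R(F_\beta)+c_2c_3(f+1)/\kappa}.
\end{align*}
By \eqref{eq:basis}, $\Delta_\beta^{-s(1+\epsilon)}\le c\,\mathrm e^{s(1-2\epsilon)R(F_\beta)}$. Lemma~\ref{lem:basis} also shows that at most $(mc_2(f+1))^{n_u}$ bases have $|F_\beta|=f$. Raising \eqref{eq:Y} to the power $s$ and using subadditivity, we obtain
\begin{align*}
\bE Y^s\le c\sum_{f\ge0}(f+1)^{n_u}\mathrm e^{-s\epsilon f\min_iR_i+c_2c_3(f+1)/\kappa}.
\end{align*}
This is finite when $\kappa>c_2c_3/(s\epsilon\min_iR_i)$.
\end{IEEEproof}

We now average over $\theta$, taken independent of $(\pi,\Lambda,\xi,\xi')$.

\begin{seclem}\label{lem:four}
For $\kappa\ge\kappa_0$ and $t\in(0,1]$, we have $\bE\,\Psi(\theta,t)\le c\,t^{s\epsilon/2}$.
\end{seclem}
\begin{IEEEproof}
Fix $\tau\ge1$. Let $\mu_\tau\le\mu$ be the part of $\mu$ that comes from digit arrays with $Y\le\tau$. The expected mass of $\mu-\mu_\tau$ is $\bP(Y>\tau)\le c\tau^{-s}$, by Lemma~\ref{lem:mom}.

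Let $Y'$ be $Y$ evaluated at $\xi'$. The squared modulus $|\hat\mu_\tau(\omega)|^2$ of the Fourier transform is the conditional mean, given $(\theta,\pi,\Lambda)$, of
\begin{align*}
\mathbf 1_{\{Y\le\tau,\,Y'\le\tau\}}\exp\Big(\mathrm i\sum_{a\in D}\theta_a(\xi_a-\xi_a')\,\omega^\top g_a\Big).
\end{align*}
The indicator does not depend on $\theta$. The characteristic function $\chi$ of the triangular density satisfies $|\chi(z)|\le\min\{1,c/(1+z^2)\}$, and $|\xi_a-\xi_a'|\ge1$ on $D$. Average over $\theta$ first, take absolute values, and keep only the factors from a basis $\beta\subset D$ attaining $\Delta$. This gives
\begin{align*}
\bE|\hat\mu_\tau(\omega)|^2\le c\,\bE\Big[\mathbf 1_{\{Y\le\tau\}}\prod_{a\in\beta}\frac1{1+(\omega^\top g_a)^2}\Big].
\end{align*}

The vectors $g_a$ are bounded, so $\Delta_\beta\le c$ and $|G_\beta^{-1}|_2\le c/\Delta_\beta$. With the substitution $z=G_\beta^\top\omega$, we therefore have $1+|\omega|_2\le c\Delta_\beta^{-1}\prod_l(1+|z_l|)$. Since $\epsilon<1$,
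\begin{align*}
\int\frac{(1+|\omega|_2)^\epsilon\,\mathrm d\omega}{\prod_{a\in\beta}(1+(\omega^\top g_a)^2)}\le c\,\Delta_\beta^{-1-\epsilon}.
\end{align*}
By Tonelli's theorem and the definition of $Y$,
\begin{align}\label{eq:sob}
\bE\int(1+|\omega|_2)^\epsilon|\hat\mu_\tau(\omega)|^2\mathrm d\omega\le c\,\bE[\mathbf 1_{\{Y\le\tau\}}Y]\le c\tau.
\end{align}

Thus $\mu_\tau$ almost surely has a density $\varphi\in L^2$, which is supported in a fixed ball. Use the Cauchy--Schwarz inequality, Plancherel's theorem, and $|1-\mathrm e^{\mathrm iz}|^2\le4|z|^\epsilon$. For all $|w|_2\le t$, they give
\begin{align*}
\|\varphi-\varphi(\cdot-w)\|_{L^1}\le c\,t^{\epsilon/2}\Big(\int|\omega|_2^\epsilon|\hat\mu_\tau(\omega)|^2\mathrm d\omega\Big)^{1/2}.
\end{align*}
Adding the mass of $\mu-\mu_\tau$ and using \eqref{eq:sob}, we obtain
\begin{align*}
\bE\,\Psi(\theta,t)\le c\,\tau^{-s}+c\,t^{\epsilon/2}\tau^{1/2}.
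\end{align*}
Take $\tau=t^{-\epsilon/2}$ and recall that $s\le1/2$.
\end{IEEEproof}

\emph{Proof of Theorem~\ref{thm:dp}:}
Put $\gamma:=s\epsilon/4$. By Lemma~\ref{lem:four},
\begin{align*}
K_0(\theta):=\sum_{l\ge0}2^{l\gamma}\Psi(\theta,2^{-l})
\end{align*}
has finite mean. Since $\Psi$ is nondecreasing in $t$, we have $\Psi(\theta,t)\le2K_0(\theta)t^\gamma$ for $t\le1$. Now let $c$ be the constant in \eqref{eq:red}. If $ct\le1$, then \eqref{eq:red} gives
\begin{align*}
\TV(P_{x_0},P_{x_0'})\le(1+2K_0(\theta))(ct)^\gamma.
\end{align*}
If $ct>1$, the same bound is trivial. The function $\Psi$ involves neither $d$ nor the rule, so \eqref{eq:dp} holds with $K:=c^\gamma(1+2K_0)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:track}}\label{app:track}
Put $e_x:=\hat x-x$, $w_u:=\tilde u-u$, and $w_v:=v-y$. The regulator equations give
\begin{align*}
e(k+1)&=(A+BK_x)e(k)+BK_xe_x(k)+Bw_u(k),\\
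e_x(k+1)&=(A+LC)e_x(k)-Lw_v(k)-Bw_u(k).
\end{align*}
By \eqref{eq:act} and \eqref{eq:base}, $|w_{u,i}(k)|\le M_id_i(k)\le2M_idq^k$. Also, $|w_v(k)|_\infty\le\kappa dq^k$. Choose $q_0<q$ larger than both spectral radii. The $k$th power of the block triangular system matrix has norm at most $cq_0^k$, and $\sum_{j<k}q_0^{k-1-j}q^j\le q^k/(q-q_0)$. This proves \eqref{eq:track}, together with the same bound for $e_x$.

If $x_0$ ranges over a bounded set, both
\begin{align*}
v-CXx_r&=Ce+w_v,\\
\bar u-Ux_r&=K_x(e+e_x)+(\bar u-u)
\end{align*}
are $O(q^k)$, uniformly in $x_0$. For the centered quantizer, $v(k)$ and $\bar u(k)$ lie on public grids with steps at least $dq^k$. Only a bounded number of grid points are therefore possible.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Clearly 2) implies 3), and 3) implies 1) by Theorem~\ref{thm:conv}.

Assume 1). For the class defined by the numbers of levels, use uniform phases, so that \eqref{eq:R} gives $R_i=\ln M_i$. Choose $q<\rho$ so close to $\rho$ that no eigenvalue of $A$ has modulus in $[q,\rho)$. The same sets $T$ then occur in $\cC(q)$ and $\cC(\rho)$. Since $h_T$ is continuous and the inequalities are strict, we may also assume that $\cC(q)$ holds.

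The pair $(A/q,B)$ is stabilizable by $\cC(q)$ for $T=\emptyset$, and $(C,A/q)$ is detectable. Hence $K_x$ and $L$ can be chosen as in Theorem~\ref{thm:track}. Take any base-level rule satisfying \eqref{eq:base}, any $\eta\in(0,1]$, any $\kappa\ge\kappa_0$, and any $\theta$ with $K(\theta)<\infty$. Choose $d$ according to \eqref{eq:d}. The scheme is $(0,\delta)$ differentially private by Theorem~\ref{thm:dp}. By Theorem~\ref{thm:track}, $e(k)=O(q^k)$, so it tracks at rate $\rho$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{dwork} C.~Dwork, ``Differential privacy,'' in \emph{Proc. ICALP}, 2006.
\bibitem{leny} J.~Le~Ny and G.~J. Pappas, ``Differentially private filtering,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{kawano20} Y.~Kawano and M.~Cao, ``Design of privacy-preserving dynamic controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
\bibitem{nozari} E.~Nozari, P.~Tallapragada, and J.~Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol.~81, 2017.
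\bibitem{wangshi} L.~Wang, I.~R. Manchester, J.~Trumpf, and G.~Shi, ``Initial-value privacy of linear dynamical systems,'' arXiv:2008.10193, 2020.
\bibitem{kawano21} Y.~Kawano and M.~Cao, ``Effects of quantization and dithering in privacy analysis for a networked control system,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021.
\bibitem{wangbasar} Y.~Wang and T.~Ba\c{s}ar, ``Quantization enabled privacy protection in decentralized stochastic optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{lkc} L.~Liu, Y.~Kawano, and M.~Cao, ``Design of stochastic quantizers for privacy preservation,'' arXiv:2403.03048, 2024.
\bibitem{zhang} K.~Zhang, Z.~Li, and W.~Lin, ``Distributed platoon control under quantization: Stability analysis and privacy preservation,'' arXiv:2510.05959, 2025.
\bibitem{weng} C.~Weng and E.~Nekouei, ``Optimal privacy-aware co-design of quantizer and controller in networked control systems,'' arXiv:2604.08860, 2026.
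\bibitem{ma} Y.~Ma, S.~Spurgeon, T.~Li, and B.~Chen, ``To what extent can inherent communication noise guarantee privacy in distributed cooperative control?'' arXiv:2607.25564, 2026.
\bibitem{kalinin} N.~P. Kalinin and R.~Pagh, ``Dithered Gaussian mechanism for randomness-efficient differential privacy,'' arXiv:2607.06320, 2026.
\bibitem{tatikonda} S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{nair} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.
\bibitem{kostina} V.~Kostina, Y.~Peres, G.~Ranade, and M.~Sellke, ``Exact minimum number of bits to stabilize a linear system,'' arXiv:1807.07686, 2018.
\bibitem{matveev} A.~S. Matveev and A.~V. Savkin, ``Multirate stabilization of linear multiple sensor systems via limited capacity communication channels,'' \emph{SIAM J. Control Optim.}, vol.~44, 2005.
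\bibitem{erdos} P.~Erd\H{o}s, ``On a family of symmetric Bernoulli convolutions,'' \emph{Amer. J. Math.}, vol.~61, 1939.
\bibitem{solomyak} B.~Solomyak, ``On the random series $\sum\pm\lambda^n$ (an Erd\H{o}s problem),'' \emph{Ann. of Math.}, vol.~142, 1995.
\bibitem{pss} Y.~Peres, K.~Simon, and B.~Solomyak, ``Absolute continuity for random iterated function systems with overlaps,'' \emph{J. London Math. Soc.}, vol.~74, 2006.
\bibitem{jps} T.~Jordan, M.~Pollicott, and K.~Simon, ``Hausdorff dimension for randomly perturbed self affine attractors,'' \emph{Comm. Math. Phys.}, vol.~270, 2007.
\bibitem{brockett} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{chung} K.~L. Chung and W.~H.~J. Fuchs, ``On the distribution of values of sums of random variables,'' \emph{Mem. Amer. Math. Soc.}, no.~6, 1951.
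\bibitem{kalikow} S.~Kalikow, ``Random Markov processes and uniform martingales,'' \emph{Israel J. Math.}, vol.~71, 1990.
\bibitem{park} S.~Y. Park and A.~Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' arXiv:1308.6107, 2013.
\end{thebibliography}

\end{document}
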